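# Nonparametric Factor-Driven Two-Regime Regression: The Minimax Rate for the Regime Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a regression whose coefficients switch when a fixed number $K\ge2$ of latent factors cross an unknown surface. The factors are seen only through $N$ series over $T$ periods. The surface has smoothness $s>1$, the design density has smoothness $r>0$, and the jump is of order $T^{-\varphi}$ with $0\le\varphi<1/2$. Put $n=T^{1-2\varphi}/\log T$. For $N\asymp T^\kappa$ with any $\kappa>0$, the minimax rate for locating the surface, uniformly over a region where the density is bounded below, is

$$
n^{-\frac{s}{s+K-1}}+(n\sqrt N)^{-\frac{s}{2s+K-1}}+(N\log T)^{-\frac s2}+(N\log^3T)^{-\frac{1+r}2}.
$$

The logarithms are exact. The upper bound assumes strong factors, mixing data, and three known groups of series with mutually independent idiosyncratic errors. The error distribution is unknown, subject to bounds on its moments and characteristic function. The lower bound holds even with known loadings and Gaussian errors. We also obtain confidence bands of optimal order. The estimator is a minimum-distance construction, and we do not bound its computing cost.

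## 1. Introduction

Let a scalar response and an $N$-dimensional panel follow

$$
y_t=x_t'\beta_0+x_t'\delta_0\,1\{F_0(g_t)>0\}+\varepsilon_t, \tag{1.1}
$$

$$
\mathcal Y_t=\Lambda g_t+e_t,\qquad t=1,\dots,T. \tag{1.2}
$$

The $K$ factors $g_t$ are latent and the function $F_0$ is unknown. We call $\{F_0=0\}$ the *regime boundary* and ask how accurately it can be learned from $\{(y_t,x_t,\mathcal Y_t)\}$.

Lee, Liao, Seo and Shin (2021; LLSS hereafter) introduced this model with an affine $F_0$. They take $\delta_0=T^{-\varphi}d_0$ and $T=O(N)$. Least squares on principal components then has error of order $T^{-(1-2\varphi)}+(NT^{1-2\varphi})^{-1/3}$, which exhibits a phase transition in $N$. Their concluding section proposes a nonparametric switching function, with observed arguments, for future study. We treat that problem with latent arguments, and we determine the phase transitions of the estimation problem itself rather than those of one estimator.

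Write $k=K-1$ and $n=T^{1-2\varphi}/\log T$. Suppose that $F_0$ has smoothness $s>1$, the design density has smoothness $r>0$, and $N\asymp T^\kappa$. Under the conditions of Section 2, the minimax rate is $\xi_{NT}=\xi_1+\xi_2+\xi_3+\xi_4$, where

$$
\xi_1=n^{-\frac s{s+k}},\quad \xi_2=(n\sqrt N)^{-\frac s{2s+k}},\quad \xi_3=(N\log T)^{-\frac s2},\quad \xi_4=(N\log^3T)^{-\frac{1+r}2}. \tag{1.3}
$$

Our main condition beyond those of LLSS is that three groups of series have idiosyncratic errors independent of each other and of the regression variables.

The term $\xi_1$ is the rate with observed factors. The term $\xi_2$ arises because factor estimation blurs the jump over a width $N^{-1/2}$. The last two terms are resolution limits, which a longer sample lowers only logarithmically. Fine ripples of the boundary cannot be seen, and this gives $\xi_3$. Fine ripples of the density can hide a shift of the boundary, and this gives $\xi_4$.

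The third power of the logarithm in $\xi_4$ comes from the abruptness of the switch. Deconvolution ordinarily resolves lengths down to $(N\log T)^{-1/2}$. However, a regime has no mass beyond its boundary, so a test function may be as large as a small power of $T$ there. Such a function can vary faster at the boundary by a further factor of $\log T$. We construct these functions and show that the gain cannot be improved.

Our work is connected to several literatures. The rate $\xi_1$ is classical for boundaries with an observed design (Korostelev and Tsybakov, 1993). Change points and supports under a fixed amount of blurring are studied by Goldenshluger and Tsybakov (2004), Goldenshluger, Tsybakov and Zeevi (2006), Genovese et al. (2012), and Brunel, Klusowski and Yang (2021). The term $\xi_2$ is a nonparametric relative of the rates that Seo and Linton (2007) and Mukherjee et al. (2021) obtain by smoothing the indicator. We know of no earlier minimax rate for a nonparametric boundary in estimated factors, and of no earlier appearance of $\xi_4$.

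Several tools are borrowed. We identify the error law as in Kotlarski (1967), Li and Vuong (1998) and Bonhomme and Robin (2010). We use deconvolution kernels (Stefanski and Carroll, 1990), medians of means (Nemirovsky and Yudin, 1983) and minimum distance over test functions (Yatracos, 1985). Oscillating alternatives like those behind $\xi_3$ appear in Genovese et al. (2012). The mechanism behind $\xi_4$ is analogous to the extra resolution of polynomials at the end of an interval, which Wu and Yang (2019) exploit together with moment matching.

Section 2 states the assumptions and Section 3 defines the estimator. Section 4 gives the rate and its phases. Section 5 treats bands, unknown smoothness and the slopes, and Section 6 concludes. The appendices contain the proofs.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm, $\langle f,g\rangle=\int fg$, and $|A|$ for the volume of a set. The Fourier transform is $\mathcal Ff(\omega)=\int e^{-i\omega'x}f(x)\,dx$. The norm $\|\cdot\|_{C^s}$ bounds the derivatives of order less than $s$ and the Hölder constant, with exponent $s+1-\lceil s\rceil$, of the highest ones. The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $N$, $T$ or the data distribution.

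## 2. The Model

### 2.1 Regularity Conditions

Fix $K\ge2$, the dimension of $x_t$, and constants $s>1$, $r>0$, $\varphi\in[0,1/2)$ and $M$.

**Assumption 1.**

(i) $\|F_0\|_{C^s}\le M$ and $|F_0|+|\nabla F_0|\ge1/M$ on $\mathbb R^K$, and $F_0$ has a zero in the unit ball.

(ii) $\delta_0=T^{-\varphi}d_0$, $|\beta_0|+|d_0|\le M$, and the first element of $d_0$ is at least $1/M$.

(iii) The first element of $x_t$ is one, and $g_t$ has a density $p$. The design density $Q_0(g)=\mathbb E(x_tx_t'\mid g_t=g)\,p(g)$ satisfies $\|Q_0\|_{C^r}\le M$, and $Q_0(g)\succeq I/M$ for $|g|\le2$.

(iv) $\mathbb E(\varepsilon_t\mid x_t,g_t)=0$, $\mathbb E|g_t|^4\le M$, and $\mathbb E(|x_t|^4+|x_t|^2\varepsilon_t^2\mid g_t=g)\,p(g)\le M$.

The boundary may have several components and need not be a graph. The sign condition in (ii) labels the regimes.

**Assumption 2.** There are three known disjoint groups, each of at least $N/4$ series, with subvectors $\mathcal Y_{jt}=\Lambda_jg_t+e_{jt}$, $j=1,2,3$.

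(i) The rows of $\Lambda$ have norm at most $M$, and $\Lambda_j'\Lambda_j\succeq(N/M)I$.

(ii) For each $t$, the vectors $e_{1t}$, $e_{2t}$, $e_{3t}$ and $(x_t,g_t,\varepsilon_t)$ are mutually independent.

(iii) $\mathbb Ee_t=0$, and $\mathbb E|a'e_t|^{2K+2}\le M$ for unit vectors $a$.

(iv) $|\mathbb E\exp(ia'e_{jt})|\ge\exp(-M|a|^2)$ whenever $\max_l|a_l|\le1/M$.

Condition (iv) holds, for large $M$, for Gaussian errors whose covariance has bounded norm. It also holds for independent errors with bounded variances and for finite moving averages of them. Errors may therefore be skewed, heteroskedastic, and dependent within a group.

**Assumption 3.** The sequence $(x_t,g_t,e_t,\varepsilon_t)$ is strictly stationary. Its $\rho$-mixing coefficients sum to at most $M$, and its absolute regularity coefficient at lag $j$ is at most $M/j$.

Let $\mathcal P_{NT}$ be the set of models (1.1)–(1.2) that satisfy Assumptions 1–3.

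### 2.2 Loss Function

Factors are identified only up to a linear transformation, so we use a loss that requires no normalization of the estimate. An estimator is a set $\widehat R\subset\mathbb R^N$, which assigns a regime to each value $\Lambda g$ of the common component. Its loss is

$$
\mathcal L(\widehat R)=\sup\Big\{\operatorname{dist}(g,\{F_0=0\}):\ |g|\le1,\ \ 1\{\Lambda g\in\widehat R\}\ne1\{F_0(g)>0\}\Big\},
$$

with $\sup\emptyset=0$. Every state in the unit ball farther than $\mathcal L(\widehat R)$ from the boundary is classified correctly.

## 3. A Minimum-Distance Estimator

### 3.1 The Factors and Their Error Distribution

Divide the sample into five consecutive parts of equal length. On the first part, compute the $K$ leading orthonormal eigenvectors of $\sum_t\mathcal Y_{jt}\mathcal Y_{jt}'$. Let $W_j$ be $N^{-1/2}$ times their matrix, and put

$$
X_{jt}=W_j'\mathcal Y_{jt}=H_jg_t+\eta_{jt},\qquad H_j=W_j'\Lambda_j,\quad \eta_{jt}=W_j'e_{jt}.
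$$

Thus $X_{1t}$ estimates the rotated factor $f_t=H_1g_t$.

The other two groups serve to estimate the characteristic function $\Phi$ of $\eta_{1t}$. With sums over the third part and $\{j,l\}=\{2,3\}$, define

$$
\widehat A_j=\Big(\sum_tX_{1t}X_{lt}'\Big)\Big(\sum_tX_{jt}X_{lt}'\Big)^{-1},\qquad \widehat D_{jt}=X_{1t}-\widehat A_jX_{jt},
$$

$$
\widehat\Phi(\omega)=\exp\Bigg\{i\int_0^1\frac{\sum_t\omega'\widehat D_{3t}\exp(iy\omega'\widehat D_{2t})}{\sum_t\exp(iy\omega'\widehat D_{2t})}\,dy\Bigg\}. \tag{3.1}
$$

### 3.2 Test Functions

The following functions have small bandwidth, yet on the positive half-line they are concentrated at unit scale. The price is their size on the negative half-line.

**Lemma 3.1.** *There are constants $c_1>0$ and $C_1\ge1$, depending only on $r$, and real functions $\zeta_\theta$ on $\mathbb R$, $\theta=1,2,\dots$, such that:*

(i) *$\mathcal F\zeta_\theta$ vanishes outside $[-2/\theta,2/\theta]$, and $|\zeta_\theta(x)|\le C_1^\theta e^{-\sqrt{|x|}}$;*

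(ii) *$1/2\le\zeta_\theta\le2$ on $[-c_1,c_1]$;*

(iii) *$\int_0^\infty x^j\zeta_\theta(x)\,dx=0$ for integers $0\le j<r$, and $\int_0^\infty x^r|\zeta_\theta(x)|\,dx\le C_1$.*

Fix a radial Schwartz function $S$ on $\mathbb R^K$ with $0\le\mathcal FS\le1$, such that $\mathcal FS=1$ for $|\omega|\le1/2$ and $\mathcal FS=0$ for $|\omega|\ge1$. Put $S_h=h^{-K}S(\cdot/h)$. Fix also a smooth $\chi:\mathbb R^k\to[0,1]$, supported in the unit ball, with $\chi(0)=1$.

A *frame* is a system of orthonormal coordinates $(u,v)\in\mathbb R^k\times\mathbb R$ whose origin has norm at most $\log T$. Let $\Psi$ consist of the functions

$$
1\{|u|\le h,\ P(u)<v<\widetilde P(u)\},\qquad S_h(u,v),\qquad \chi(u/h)\,\zeta_\theta\Big(\frac{v-P(u)}w\Big). \tag{3.2}
$$

Here the frame is arbitrary, $h,w\in[T^{-2},1]$, and $\theta\le\log T$. The polynomials $P,\widetilde P$ have degree less than $s$ and coefficients bounded by $\log T$. We call the sets in the first family *lenses*. They include cylinders.

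For each $\theta$, these functions depend on a fixed number of parameters. The dependence is $1/2$-Hölder in $L^2$, with a constant polynomial in $T$. Hence $\Psi$ has a $T^{-2}$-net $\Psi_T$ in $L^2$ with at most $T^C$ elements.

### 3.3 Estimator

Define the tolerance

$$
\tau(\lambda)=C_0\exp\Big(\frac{C_0}{N\lambda^2}\Big)\sqrt{\frac{\log T}T}.
$$

A bandwidth $\lambda\in[1/T,1]$ is *admissible* if it is a power of two and $\tau(\lambda)\le1$. For admissible $\lambda$ and $\psi\in\Psi_T$, let $\psi_\lambda^\dagger$ have Fourier transform $\mathcal F(S_\lambda*\psi)/\widehat\Phi$.

Cut the last part of the sample into $2J$ blocks, where $J=\lceil C_2\log T\rceil$, and retain every second block. Let $\widehat m(\lambda,\psi)$ be the entrywise median of the $J$ block averages of

$$
(x_tx_t',\ x_ty_t)\,\psi_\lambda^\dagger(X_{1t}).
$$

A *candidate* is a list $(F,Q,\beta,\delta)$ in which $\delta$ has a nonnegative first element and

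$$
\|F\|_{C^s}+\|Q\|_{C^r}+\|Q\|_2+|\beta|+|\delta|\le M',\qquad |F|+|\nabla F|\ge1/M'.
$$

Its moment function is $m=\big(Q,\ Q(\beta+\delta1\{F>0\})\big)$. The candidate is *accepted* if, entrywise,

$$
|\widehat m(\lambda,\psi)-\langle S_\lambda*\psi,m\rangle|\le\tau(\lambda)\|\psi\|_2\quad\text{for all admissible }\lambda\text{ and all }\psi\in\Psi_T. \tag{3.3}
$$

Choose any accepted candidate $(\widehat F,\widehat Q,\widehat\beta,\widehat\delta)$ and set

$$
\widehat R=\{\mathcal Y\in\mathbb R^N:\widehat F(W_1'\mathcal Y_1)>0\}.
$$

If some step is undefined, set $\widehat R=\emptyset$. The constraints (3.3) are finite in number, and Lemma A.1 shows that the truth meets them with slack. The choice can therefore be made measurably from a fixed countable list.

The constants $M'$, $C_2$ and $C_0$ are taken sufficiently large, in this order, given $s,r,M$ and the dimensions of $g_t$ and $x_t$. The estimator does not use $\varphi$.

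## 4. The Minimax Rate

### 4.1 Upper and Lower Bounds

From now on, $N\asymp T^\kappa$ for a fixed $\kappa>0$.

**Theorem 4.1.** *There is a constant $C$ such that, as $T\to\infty$,*

$$
\sup_{\mathcal P_{NT}}\mathbb P\{\mathcal L(\widehat R)>C\xi_{NT}\}\to0 .
$$

**Theorem 4.2.** *If $M$ is sufficiently large, there is $c>0$ such that*

$$
\liminf_{T\to\infty}\ \inf_{\widetilde R}\ \sup_{\mathcal P_{NT}}\mathbb P\{\mathcal L(\widetilde R)\ge c\,\xi_{NT}\}\ge\tfrac12,
$$

*where the infimum is over all estimators. This remains true for i.i.d. data with standard normal $(\varepsilon_t,e_t)$ and known $(\Lambda,\beta_0,\delta_0)$.*

Under our assumptions, then, unknown loadings, unknown slopes, an unknown error distribution and serial dependence cost at most a constant factor.

### 4.2 Phase Transition

Put $s_*=\min(s,1+r)$ and

$$
\kappa_1=\frac{2s(1-2\varphi)}{s+k},\qquad \kappa_2=\frac{2s(1-2\varphi)}{s_*(2s+k)-s}<\kappa_1 .
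$$

Comparing the terms in (1.3) gives the following phases.

| Range | Minimax rate | Limiting feature |
|---|---|---|
| $\kappa\ge\kappa_1$ | $\xi_1$ | sample size, as with observed factors |
| $\kappa_2\le\kappa<\kappa_1$ | $\xi_2$ | blurring of the jump |
| $\kappa<\kappa_2$ and $s\le1+r$ | $\xi_3$ | resolution along the boundary |
| $\kappa<\kappa_2$ and $s>1+r$ | $\xi_4$ | resolution across the boundary |

The proof of Theorem 4.2 shows that $\xi_1$ is a lower bound even when $g_t$ is observed. This oracle rate is attainable with latent factors if and only if $\kappa\ge\kappa_1$.

For example, take $K=s=2$, $r\ge1$ and a fixed jump. The transitions occur at $N\asymp T^{4/3}$ and $N\asymp T^{1/2}$. When $N\asymp T$, the rate is $T^{-3/5}$ up to logarithms, against $T^{-2/3}$ with observed factors.

### 4.3 Linear Boundaries

A half-space can be written as $\{F_0>0\}$ with $F_0$ the hyperbolic tangent of an affine function. If its boundary meets the unit ball, it satisfies Assumption 1(i) for every $s$, with $M$ depending on $s$. This has two consequences for the model of LLSS under our remaining assumptions.

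First, consider their weak-oracle range $1\le\kappa<2-4\varphi$, and let $r\ge1$. For large $s$, $\xi_{NT}$ is polynomially smaller than $(NT^{1-2\varphi})^{-1/3}$. Our estimator then converges faster than least squares, although it does not use linearity.

Second, linearity does not improve the rate in small cross-sections.

**Corollary 4.1.** *Let $M$ be sufficiently large and $\kappa<2(1-2\varphi)/(1+2r)$. Over the members of $\mathcal P_{NT}$ whose regimes are half-spaces, the minimax rate is $(N\log^3T)^{-(1+r)/2}$.*

Indeed, $\kappa_2\to2(1-2\varphi)/(1+2r)$ as $s\to\infty$, so Theorem 4.1 with a large $s$ gives the upper bound. The lower bound in Appendix B.3 uses two half-spaces.

## 5. Inference

### 5.1 Confidence Bands

Let $\widehat R^-$ and $\widehat R^+$ be the intersection and the union of the sets $\{\mathcal Y:F(W_1'\mathcal Y_1)>0\}$ over all accepted candidates.

**Theorem 5.1.** *With probability tending to one uniformly over $\mathcal P_{NT}$,*

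$$
\{g:\Lambda g\in\widehat R^-\}\subset\{F_0>0\}\subset\{g:\Lambda g\in\widehat R^+\}\quad\text{and}\quad\mathcal L(\widehat R^\pm)\le C\xi_{NT}.
$$

By Theorem 4.2, no band with uniform asymptotic coverage above $1/2$ can have width of smaller order.

### 5.2 Unknown Smoothness

Let $\mathcal S$ be a finite product grid of pairs $(s,r)$, and use the union of their test functions. Take $\widehat\delta$ from any accepted candidate. Among the pairs that have an accepted candidate, select the one with the smallest value of (1.3), computed with $T|\widehat\delta|^2/\log T$ in place of $n$. Use a candidate from that pair.

**Theorem 5.2.** *This estimator satisfies the conclusion of Theorem 4.1 for every $(s,r)\in\mathcal S$.*

### 5.3 The Slope Coefficients

Remove $\lceil\sqrt T\rceil$ periods from the middle of the sample and apply Section 3 to each half. For a period in one half, use $W_1,\widehat F,\widehat Q$ from the other. Keep the period if

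$$
|X_{1t}|\le\tfrac12\log T,\qquad |\widehat F(X_{1t})|\ge1/\log T,\qquad \widehat Q_{11}(X_{1t})\ge1/\log T.
$$

Let $\widetilde\alpha$ be the least-squares coefficient of $y_t$ on $x_t$ and $x_t1\{\widehat F(X_{1t})>0\}$ over the kept periods. Let $\alpha^{\rm or}$ be the full-sample least-squares estimator that uses the true regimes.

**Theorem 5.3.** *In addition to Assumptions 1–3, suppose that $\mathbb E|x_t|^8+\mathbb E\varepsilon_t^8\le M$, that $\mathbb E(x_tx_t'\mid g_t)\succeq I/M$, and that $\sup_{|a|=1}\mathbb E|a'e_t|^j$ is bounded for each $j$. Then $\sqrt T(\widetilde\alpha-\alpha^{\rm or})=o_P(1)$.*

## 6. Conclusions

We have found the minimax rate for a smooth regime boundary in latent factors, for every polynomial growth rate of the cross-section. It has an oracle phase, a blurred phase, and a resolution phase with two possible forms.

Several questions remain open. Our estimator needs a bound $M$ and searches over function classes. We derive no limiting distribution for the boundary, and we do not cover subpolynomial $N$. We also do not know whether the same rate is attainable under weak cross-sectional dependence without known independent groups.

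## Appendix A. Proof of Theorem 4.1

### A.1 A Roadmap of the Proof

We first construct the functions of Lemma 3.1. Lemma A.1 then shows that the truth is accepted with high probability. The rest of the argument is deterministic. Lemma A.2 shows that every accepted candidate has nearly the true slopes, and Proposition A.1 shows that it has nearly the true boundary.

All statements are uniform over $\mathcal P_{NT}$ and refer to large $T$. A quantity is *negligible* if it is $O(T^{-j})$ for every $j$.

### A.2 Proof of Lemma 3.1

Let $j_0=\lceil r\rceil$, $j_1=2j_0+2$ and $\operatorname{sinc}x=\sin x/x$. Define the entire functions

$$
Z(x)=\operatorname{sinc}(\sqrt x/j_1)^{j_1},\qquad \Pi(x)=\prod_{j\ge1}\operatorname{sinc}\Big(\frac x{3j^{3/2}}\Big).
$$

Products of the second kind go back to Ingham (1934).

We have $|Z(x)|\le e^{\sqrt{|x|}}$ on $\mathbb C$, and $Z(x)^2\le C(1+x)^{-j_1}$ for $x\ge0$. The function $\Pi$ has exponential type at most one, and $|\Pi|\le1$ on $\mathbb R$. For real $x$, each factor with $j\le(|x|/6)^{2/3}$ is at most $1/2$ in modulus. Hence $|\Pi(x)|\le Ce^{-2\sqrt{|x|}}$.

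It follows that

$$
\varpi_\theta(x)=Z(x)^2\,\Pi(x/\theta^2)^{2\theta}
$$

has exponential type at most $2/\theta$, and that $0\le\varpi_\theta(x)\le C^{2\theta}e^{-2\sqrt{|x|}}$ on $\mathbb R$. Moreover $\varpi_\theta\le Z^2$, and $\varpi_\theta\to Z^2$ locally uniformly as $\theta\to\infty$.

Let $O_\theta$ be the orthogonal polynomial of degree $j_0$ for the weight $\varpi_\theta$ on $[0,\infty)$. Its zeros are positive, so we may normalize $O_\theta(0)=1$. The moments of the weights up to order $2j_0$ converge by dominated convergence. Thus $O_\theta$ converges to the corresponding polynomial for $Z^2$, and its coefficients are bounded in $\theta$.

Set $\zeta_\theta=\varpi_\theta O_\theta$. The bound on $\varpi_\theta$ and the Paley–Wiener theorem give (i). Local uniform convergence and $\zeta_\theta(0)=1$ give (ii). Orthogonality and the decay of $Z^2$ give (iii). ∎

### A.3 The Truth Is Accepted

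From now on we express $F_0$ and $Q_0$ in the coordinates $f=H_1g$. Let $m_0$ be the true moment function. By Assumption 1(iv), it equals $\mathbb E\{(x_tx_t',x_ty_t)\mid f_t=f\}$ times the density of $f_t$.

**Lemma A.1.** *With probability tending to one, the singular values of $H_1$ lie in $[c,C]$, the truth is a candidate, and it satisfies (3.3) with $\tau/2$ in place of $\tau$.*

*Proof.* The $J+2$ subsamples that we use are separated by at least $cT/\log T$ periods. Their joint law is therefore within $O(\log^2T/T)$ of the product law in total variation, and we treat them as independent. By $\rho$-mixing, an average of $j$ consecutive values of a function of the data has variance at most $C/j$ times that of one value. Put $\sigma=N^{-1/2}$.

*Step 1: the weights.* Since $\mathbb E|\mathcal Y_t|^4\le CN^2$, the sample second-moment matrix of $\mathcal Y_{jt}$ is within $O_P(NT^{-1/2})$ of its mean in Frobenius norm. That mean is $\Lambda_j\mathbb E(g_tg_t')\Lambda_j'$ plus a matrix of bounded operator norm. The first matrix has $K$th eigenvalue at least $cN$.

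By the Davis–Kahan theorem, the part of $\sqrt NW_j$ orthogonal to the columns of $\Lambda_j$ has norm $O_P(T^{-1/2}+N^{-1})$. Hence the singular values of $H_j$ lie in $[c,C]$. Assumption 1(iv) bounds $\|Q_0\|_2$, so the truth is a candidate for large $M'$.

The projection onto the columns of $\Lambda_j$ has rows of norm $O(N^{-1/2})$. Thus all entries of $W_j\omega$ are $o_P(1)$, uniformly for $|\omega|\le C\sqrt{N\log T}$. We now condition on weights with these properties.

*Step 2: the error distribution.* Let $A_j=H_1H_j^{-1}$ and

$$
D_{jt}=X_{1t}-A_jX_{jt}=\eta_{1t}-A_j\eta_{jt}.
$$

Assumption 2(iv) gives

$$
\min\{|\Phi(\omega)|,\ |\mathbb Ee^{i\omega'D_{2t}}|\}\ge e^{-C\sigma^2|\omega|^2},\qquad|\omega|\le\sqrt{N\log T}. \tag{A.1}
$$

Independence and $\mathbb E\eta_{3t}=0$ imply

$$
i\,\mathbb E(D_{3t}e^{i\omega'D_{2t}})\big/\mathbb Ee^{i\omega'D_{2t}}=\nabla\Phi(\omega)/\Phi(\omega).
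$$

So $\Phi$ is the population version of (3.1).

Consider the centered sample averages of $e^{i\omega'D_{2t}}$ and $\sigma^{-1}D_{3t}e^{i\omega'D_{2t}}$ as functions of $\sigma\omega$. Their derivatives up to order $K$ have variances $O(1/T)$. By the Sobolev inequality, their squared supremum over any unit cube has expectation $O(1/T)$. A weighted sum over cubes bounds them, uniformly in $\omega$, by

$$
O_P(T^{-1/2})(1+\sigma|\omega|)^{K+1}.
$$

Next, $\mathbb ED_{jt}X_{lt}'=0$ for $\{j,l\}=\{2,3\}$, and $\mathbb EX_{jt}X_{lt}'$ has a bounded inverse. Hence $\widehat A_j-A_j=O_P(\sigma T^{-1/2})$. Replacing $D_{jt}$ by $\widehat D_{jt}$ therefore changes the two averages by $O_P(T^{-1/2})(1+\sigma|\omega|)$.

Admissibility implies $1/\lambda\le\sqrt{N\log T}$. Combining these bounds with (A.1) and taking $C_0$ large gives, simultaneously for all admissible $\lambda$,

$$
\sup_{|\omega|\le1/\lambda}|\Phi(\omega)/\widehat\Phi(\omega)-1|=o_P(1)\,\tau(\lambda). \tag{A.2}
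$$

*Step 3: the block averages.* Condition also on $\widehat\Phi$, and let $V_t$ be an entry of $(x_tx_t',x_ty_t)$. The function $f\mapsto\mathbb E\psi_\lambda^\dagger(f+\eta_{1t})$ has Fourier transform $\mathcal F(S_\lambda*\psi)\Phi/\widehat\Phi$. By Plancherel's identity, (A.2) and $\|m_0\|_2\le C$, the mean of $V_t\psi_\lambda^\dagger(X_{1t})$ is within $\tau(\lambda)\|\psi\|_2/4$ of the corresponding entry of $\langle S_\lambda*\psi,m_0\rangle$.

Its second moment is at most

$$
C\|\psi_\lambda^\dagger\|_2^2\le Ce^{C\sigma^2/\lambda^2}\|\psi\|_2^2,
$$

by Assumptions 1(iv) and 2(ii). For large $C_0$, Chebyshev's inequality places each block average within $\tau(\lambda)\|\psi\|_2/4$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median violates this bound with probability at most $e^{-J/8}$. A union bound over the polynomially many constraints finishes the proof. ∎

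### A.4 The Slopes of an Accepted Candidate

Work on the event of Lemma A.1. Let $(F_1,Q_1,\beta_1,\delta_1)$ be accepted, with moment function $m_1$, and put $R_j=\{F_j>0\}$. Passing from the net to $\Psi$ gives

$$
|\langle S_\lambda*\psi,m_1-m_0\rangle|\le C\{\tau(\lambda)\|\psi\|_2+T^{-2}\},\qquad\psi\in\Psi. \tag{A.3}
$$

**Lemma A.2.** *$|\beta_1-\beta_0|+|\delta_1-\delta_0|\le C\sqrt{\log T/T}$.*

*Proof.* Each true regime contains a ball of fixed radius on which $Q_0\succeq cI$. By the regularity of $F_1$, this ball contains a smaller one, also of fixed radius, on which $F_1$ has constant sign. Let $a_0$ and $a_1$ be the true and candidate regression coefficients there.

Take for $\psi$ the indicator of a cylinder of fixed size well inside the smaller ball. Take an admissible $\lambda\asymp\max(N^{-1/2},T^{-1})$, so that $\tau=\tau(\lambda)\asymp\sqrt{\log T/T}$. The mass of $S_\lambda*\psi$ outside the ball is negligible.

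With $G_j=\langle S_\lambda*\psi,Q_j\rangle$, inequality (A.3) gives $G_1=G_0+O(\tau)$ and $G_1a_1=G_0a_0+O(\tau)$. Since $G_0\succeq cI$, we obtain $a_1=a_0+O(\tau)$.

Each of $\beta_0$ and $\beta_0+\delta_0$ is therefore within $O(\tau)$ of one of $\beta_1$ and $\beta_1+\delta_1$. The first element of $\delta_0$ is positive and of larger order than $\tau$, while that of $\delta_1$ is nonnegative. This forces the stated matching. ∎

### A.5 The Boundary of an Accepted Candidate

Write $\xi=\xi_{NT}$ and define

$$
\begin{cases}\ell=1,\quad\lambda^*=\max(N^{-1/2},\xi_1),&\text{if }\kappa\ge\kappa_2,\\ \ell=\lceil c_*\log T\rceil,\quad\lambda^*=(N\ell)^{-1/2},&\text{if }\kappa<\kappa_2.\end{cases}
$$

Let $\lambda$ be the power of two in $[\lambda^*,2\lambda^*)$, and put $\nu=T^\varphi\tau(\lambda)\le C_0e^{C_0\ell}n^{-1/2}$. If $c_*>0$ is small enough, then $\lambda$ is admissible, $8\ell\le\log T$, and

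$$
\lambda^s+(\lambda/\ell)^{1+r}\lesssim\xi\lesssim\lambda\le T^{-c},\qquad C_1^{8\ell}\,\nu\sqrt\lambda\lesssim\xi^{1+k/(2s)}. \tag{A.4}
$$

When $\kappa\ge\kappa_2$, this follows from $(\lambda^*/n)^{s/(2s+k)}=\max(\xi_1,\xi_2)\le\lambda^*$ and $N^{-s_*/2}\lesssim\xi_2$. When $\kappa<\kappa_2$, we have $\xi\asymp\xi_3+\xi_4\ge T^c\xi_2$, and this power of $T$ absorbs the exponentials in $\ell$. Note that (A.4) implies $\nu\le T^{-c}$.

Let $d=\delta_0/|\delta_0|$, and define

$$
p_j=d'Q_jd,\qquad q=p_0-p_1,\qquad\mu=p_01_{R_0}-p_11_{R_1}.
$$

The linear map $(Q,Y)\mapsto d'(Y-Q\beta_0)/|\delta_0|$ sends $m_0$ to $p_01_{R_0}$. By Lemma A.2, it sends $m_1$ to $p_11_{R_1}$ up to an $L^2$ error of order $\nu$. Hence (A.3) yields

$$
|\langle S_\lambda*\psi,\mu\rangle|+|\langle S_\lambda*\psi,q\rangle|\le C(\nu\|\psi\|_2+T^{-3/2}),\qquad\psi\in\Psi. \tag{A.5}
$$

The term $T^{-3/2}$ is smaller than both $\nu^2$ and $\xi^{1+k/s}$, and is absorbed below.

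**Proposition A.1.** *If $z=H_1g$ with $|g|\le1$ and $z\in R_0\triangle R_1$, then $\operatorname{dist}(z,\partial R_0)\le C\xi$.*

*Proof.* We have $p_0\ge c$ on a ball $\mathcal B$ of fixed radius about $z$. Also, $\mu=p_0$ on $R_0\setminus R_1$ and $q-\mu=p_0$ on $R_1\setminus R_0$. Let $E$ be either of these two sets.

For a lens $A\subset\mathcal B$ with perimeter $\operatorname{Per}(A)$, we have $\|S_\lambda*1_A-1_A\|_1\le C\lambda\operatorname{Per}(A)$. Applying (A.5) to $1_A$ and absorbing the term $\nu|A|^{1/2}$ gives

$$
|A|\le C\{|A\setminus E|+\lambda\operatorname{Per}(A)+\nu^2\}. \tag{A.6}
$$

*Step 1: both boundaries are graphs in one frame.* Consider any sequence of configurations with $T\to\infty$, translated so that $z=0$. Along a subsequence, $F_j$ converges locally in $C^1$ to some $F_j^*$ with $|F_j^*|+|\nabla F_j^*|\ge1/M'$.

By (A.6), $E\cap\mathcal B$ eventually contains no cylinder of any fixed size. Thus $F_0^*F_1^*\ge0$ near the origin. Since $z\in R_0\triangle R_1$, one of the two limits vanishes at the origin. It changes sign there, so the other vanishes too. Their gradients are nonzero and, by the same inequality, positively proportional.

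Consequently $F_j(z)=o(1)$, and the two gradient directions differ by $o(1)$. The implicit function theorem now gives a frame with origin $z$ in which, after shrinking $\mathcal B$ by a fixed factor,

$$
R_j\cap\mathcal B=\{v>b_j(u)\}\cap\mathcal B,\qquad\|b_j\|_{C^s}\le C,\qquad|b_j(0)|+|\nabla b_j(0)|=o(1).
$$

Let $P_j$ be the Taylor polynomial of $b_j$ at zero, so that $|b_j-P_j|\le C|u|^s$. For a large constant $B$, put

$$
h=B\xi^{1/s}\ge cB\lambda,\qquad\Delta=\max_{|u|\le h}|P_1(u)-P_0(u)|.
$$

Constants that depend on $B$ are written $C_B$. Zero lies between $b_0(0)$ and $b_1(0)$, so $\operatorname{dist}(z,\partial R_0)\le\Delta$. It suffices to prove $\Delta\le C_B\xi$, and we may assume $\Delta\ge Bh^s$.

Equivalence of norms on polynomials gives, within $\mathcal B$,

$$
|b_1(u)-b_0(u)|\le C\Delta(1+|u|/h)^s. \tag{A.7}
$$

It also gives a ball $U\subset\{|u|\le h\}$ of radius $ch$ on which $|P_1-P_0|\ge\Delta/2$. For large $B$, the difference $b_1-b_0$ has constant sign and modulus at least $\Delta/4$ on $U$.

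*Step 2: $\Delta\le C\lambda$.* Let $A$ be the lens between $P_0$ and $P_1$ over $U$. For the appropriate choice of $E$,

$$
|A|\ge c\Delta h^k,\qquad|A\setminus E|\le C\Delta h^k/B,\qquad\operatorname{Per}(A)\le C(h^k+\Delta h^{k-1}).
$$

Since $\lambda/h\le C/B$, (A.6) and (A.4) imply, for large $B$,

$$
\Delta\le C(\lambda+\nu^2h^{-k})\le C(\lambda+\xi^2/\lambda)\le C\lambda .
$$

The remaining two steps use the decomposition

$$
\mu=p_0(1_{R_0}-1_{R_1})+q1_{R_1}. \tag{A.8}
$$

*Step 3: the case $s\le1+r$.* We have $S_\lambda*S_h=S_h$ and $\|q-S_h*q\|_\infty\le Ch^r$. Applying (A.5) to translates of $S_h$ gives

$$
\sup_{\mathcal B}|q|\le C(h^r+\nu h^{-K/2}). \tag{A.9}
$$

Now take $A=\{u\in U,\ |v-P_0(u)|<B\lambda\}$ and $\bar\psi=S_\lambda*1_A$. For every $j$,

$$
|\bar\psi-1_A|\le C_j\{1+\operatorname{dist}(\cdot,\partial A)/\lambda\}^{-j}.
$$

In particular, the mass of $\bar\psi$ outside $\mathcal B$ is negligible.

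By Step 2, points between the two graphs with $|u|\le2h$ satisfy $|v-P_0(u)|\le C\lambda$. They are therefore at distance at least $cB\lambda$ from the top and bottom of $A$. Their distance from its sides is at least $\operatorname{dist}(u,\partial U)$. For $|u|>2h$, the latter bound holds for the distance to all of $A$. Integrating with (A.7) gives

$$
\int_{\mathcal B\cap(R_0\triangle R_1)}|\bar\psi-1_A|\le C\Delta(h^k/B+\lambda h^{k-1})\le C\Delta h^k/B .
$$

For large $B$, it follows that $|\langle\bar\psi,p_0(1_{R_0}-1_{R_1})\rangle|\ge c\Delta h^k$. By (A.5), (A.8) and (A.9),

$$
\Delta\le C_B\big\{\nu\sqrt{\lambda/h^k}+\lambda h^r+\lambda\nu h^{-K/2}\big\}.
$$

The first term is $O(\xi)$ by (A.4). The third equals the first times $\sqrt{\lambda/h}\le1$. The second is at most $h^{1+r}\le h^s$. Hence $\Delta\le C_B\xi$.

*Step 4: the case $s>1+r$.* Now (A.4) gives $h\gtrsim(\lambda/\ell)^{(1+r)/s}$, so $\lambda/h\le T^{-c}$. Put

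$$
w=\max(B\Delta,\lambda/\ell)\le C_B\lambda,\qquad\theta=\lceil8\lambda/w\rceil\le8\ell,
$$

and take

$$
\psi(u,v)=\chi_U(u)\,\zeta_\theta\Big(\frac{v-P_1(u)}w\Big),
$$

where $\chi_U$ is $\chi$ translated and rescaled to $U$. This function belongs to $\Psi$. By Lemma 3.1(i), its mass outside $\mathcal B$ is negligible, and $\|\psi\|_2\le C_BC_1^{8\ell}\sqrt{\lambda h^k}$.

We first show that smoothing hardly changes $\psi$. Its transform is

$$
\mathcal F\psi(\omega_u,\omega_v)=w\,\mathcal F\zeta_\theta(w\omega_v)\int\chi_U(u)e^{-i\omega_u'u-i\omega_vP_1(u)}\,du .
$$

It vanishes unless $|\omega_v|\le1/(4\lambda)$. If in addition $|\omega|\ge1/(2\lambda)$, the phase has gradient of norm at least $|\omega|/2$ on $U$, because $\nabla P_1=o(1)$ there. Repeated integration by parts bounds the integral by $C_j(h|\omega|)^{-j}$ for every $j$.

Since $C_1^\theta\le T^C$ and $\lambda/h\le T^{-c}$, the norm $\|\psi-S_\lambda*\psi\|_2$ is negligible. As $\|\mu\|_2\le C$, (A.4) and (A.5) give

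$$
|\langle\psi,\mu\rangle|\le C_B\,\xi h^k. \tag{A.10}
$$

On $U$ we have $|b_j-P_1|\le C\Delta\le c_1w$ for $j=0,1$ and large $B$. By Lemma 3.1(ii),

$$
|\langle\psi,p_0(1_{R_0}-1_{R_1})\rangle|\ge c\Delta h^k .
$$

In $\langle\psi,q1_{R_1}\rangle$, replacing $R_1$ by $\{v>P_1(u)\}$ costs $O(h^{s+k})$, again by Lemma 3.1(ii). For each $u$, expand $q(u,\cdot)$ about $P_1(u)$. By Lemma 3.1(iii), the Taylor polynomial contributes zero and the remainder contributes $O(w^{1+r})$. Therefore

$$
|\langle\psi,q1_{R_1}\rangle|\le Ch^k(h^s+w^{1+r}).
$$

Combining these bounds with (A.8) and (A.10) gives

$$
\Delta\le C_B\{\xi+(\lambda/\ell)^{1+r}+\Delta^{1+r}\}.
$$

The last term is $o(\Delta)$ by Step 2, and the middle term is $O(\xi)$ by (A.4). ∎

Since $\Lambda g\in\widehat R$ if and only if $\widehat F(H_1g)>0$, Lemma A.1 and Proposition A.1 prove Theorem 4.1. ∎

## Appendix B. Proof of Theorem 4.2

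Take i.i.d. observations with independent standard normal errors. Let $\beta_0=0$ and $d_0=(1,0,\dots,0)'$, and let any nonconstant regressors be independent random signs. Within each group, let the rows of $\Lambda$ cycle through the standard basis vectors. Set all other rows to zero.

Then $\Lambda'\Lambda\preceq NI$. The panel can therefore be simulated from

$$
X_t=g_t+N^{-1/2}Z_t,\qquad Z_t\sim\mathcal N(0,I_K),
$$

by adding independent $\mathcal N(0,I-\Lambda\Lambda'/N)$ noise to $\Lambda X_t$. It suffices to consider the data $(X_t,y_t)$. Let $G$ be the $\mathcal N(0,I_K/N)$ density.

Write $g=(u,v)$ and use the base density

$$
p(g)\propto\prod_{j=1}^K\operatorname{sinc}^6(g_j/6).
$$

It has bounded derivatives and a finite fourth moment, and it is bounded below on $\{|g|\le3\}$. Its Fourier transform is supported in $[-1,1]^K$.

We use regimes $\{v>b(u)\}$, defined by $F_0=\tanh(v-b(u))$ with $\|b\|_{C^s}$ small. These models belong to $\mathcal P_{NT}$ for large $M$.

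Suppose that two such graphs differ by $\Delta$ at some $|u|\le1/2$. The midpoint between them lies in different regimes and is at distance at least $\Delta/3$ from both boundaries. No set has loss below $\Delta/3$ under both models, so estimation reduces to testing. We treat each term of (1.3) in turn, which suffices because one of them is at least $\xi_{NT}/4$.

For two models with densities $p_j$ and regimes $R_j$, we again write $q=p_0-p_1$ and $\mu=p_01_{R_0}-p_11_{R_1}$.

### B.1 The Terms $\xi_1$ and $\xi_2$

Keep the density equal to $p$. Let $b_0=0$ and $b_j(u)=ch^s\chi((u-u_j)/h)$. Choose a number of order $h^{-k}$ of points $u_j$ so that these functions have disjoint supports in $\{|u|\le1/2\}$.

Given $X_t$, the response is a mixture of $\mathcal N(0,1)$ and $\mathcal N(T^{-\varphi},1)$ with weight $((p1_{R_j})*G)/(p*G)$. The chi-squared divergence between two such mixtures is at most $CT^{-2\varphi}$ times the squared difference of their weights. The Kullback–Leibler divergence of the full sample under model $j$ from that under model $0$ is thus at most

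$$
CT^{1-2\varphi}\int\frac{(\mu*G)^2}{p*G}.
$$

The integrand is at most $|\mu|*G$, so the region $\{|g|>2\}$ contributes $O(e^{-c'N})$ for some $c'>0$. On its complement, $p*G$ is bounded below. Young's inequality in the variable $v$ gives

$$
\|\mu*G\|_2^2\le Cc\,h^k\min(h^s,\ h^{2s}\sqrt N).
$$

With either $h^s=\xi_1$ or $h^s=\xi_2$, the divergence is at most $Cc\log T+o(1)$. The logarithm of the number of models is of order $\log T$. For small $c$, Fano's inequality gives a testing error of at least $1/2$.

The calculation for $\xi_1$ also applies without convolution, that is, when $g_t$ is observed.

### B.2 The Term $\xi_3$

Let $L=\lceil B\log T\rceil$ for a large constant $B$. We use the following criterion here and in B.3.

**Lemma B.1.** *Suppose that $|q|+|\mu|\le Cp$, and that $|\mathcal Fq|+|\mathcal F\mu|\le Ce^{-L/2}$ on $\{|\omega|\le\sqrt{NL}\}$. For sufficiently large $B$, the total variation distance between the laws of the two samples tends to zero.*

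*Proof.* By Plancherel's identity,

$$
\|q*G\|_2^2+\|\mu*G\|_2^2\le Ce^{-L}(NL)^{K/2}\le T^{-K-4}.
$$

Apply the Cauchy–Schwarz inequality on $\{|g|\le T\}$, and use the fourth moment of $p*G$ outside it. This gives $\|q*G\|_1+\|\mu*G\|_1\le CT^{-2}$. Up to a constant, that sum bounds the total variation distance for one observation. ∎

Keep the density equal to $p$, put $h=(NL)^{-1/2}/2$, and take

$$
b_0(u)=ch^s\cos(u_1/h),\qquad b_1=-b_0 .
$$

The function $1_{R_0}-1_{R_1}$ is periodic in $u_1$ and changes sign under a shift of half a period. Its frequencies in $u_1$ therefore have modulus at least $1/h$.

Multiplication by $p$ moves frequencies by at most one. Hence $\mathcal F\mu=0$ on $\{|\omega|\le\sqrt{NL}\}$, while $q=0$. The graphs differ by $2ch^s\asymp\xi_3$ at the origin, and Lemma B.1 gives the bound.

### B.3 The Term $\xi_4$

We compare two half-spaces and hide the difference with a small oscillation of the density. Put

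$$
w=\tfrac14(NL^3)^{-1/2},\qquad b=cw^{1+r}\asymp\xi_4,\qquad R_0=\{v>0\},\quad R_1=\{v>b\}.
$$

*Step 1: interpolation weights.* Let $\mathcal J=\{\pm1,\dots,\pm L\}$. Write $l_j(z)=\sum_{m<2L}l_{jm}z^m$, $j\in\mathcal J$, for the Lagrange basis polynomials on these nodes. Direct calculation gives

$$
|l_j(0)|=\frac{(L!)^2}{(L+j)!\,(L-j)!}\le1,\qquad l_j(z)=\frac{l_j(0)}{1-z/j}\prod_{m=1}^L\Big(1-\frac{z^2}{m^2}\Big).
$$

Thus $|l_j(z)|\le C$ for complex $|z|\le1/2$, and Cauchy's estimate gives $|l_{jm}|\le C2^m$. Define

$$
\gamma_j=\sum_{m<2L}l_{jm}\frac{i^m(b/w)^{m+1}}{(m+1)!}.
$$

Then $|\gamma_j|\le Cb/w$ and $\gamma_{-j}=\overline{\gamma_j}$. Since $\sum_jl_j(z)j^m=z^m$ for $m<2L$,

$$
\sum_{j\in\mathcal J}\gamma_jj^m=\frac{i^m(b/w)^{m+1}}{(m+1)!},\qquad0\le m<2L. \tag{B.1}
$$

*Step 2: the densities.* Set $p_0=p$ and $p_1(u,v)=p(u,v)\{1+\varrho(v-b)\}$, where

$$
\varrho(x)=\sum_{j\in\mathcal J}\frac{\gamma_j}{ij}\exp\Big(\frac{ix}{jw}\Big).
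$$

The function $\varrho$ is real. Because $Lw\le1$,

$$
\|\varrho\|_{C^r}\le C\sum_{j=1}^L\frac{cw^r}j(jw)^{-r}\le Cc,
$$

which is at most $1/2$ for small $c$.

All frequencies of $\varrho$ have modulus at least $1/(Lw)=4\sqrt{NL}$. Hence $\mathcal Fq=0$ on $\{|\omega|\le\sqrt{NL}\}$. In particular, $p_1$ integrates to one. Both models belong to $\mathcal P_{NT}$.

*Step 3: the regimes are indistinguishable.* We have $\mu(u,v)=-p(u,v)\,\Theta(v-b)$, where

$$
\Theta(x)=\varrho(x)1\{x>0\}-1\{-b<x\le0\}.
$$

Away from $\omega=a$, the distributional Fourier transform of $e^{iax}1\{x>0\}$ is $i/(a-\omega)$. On the interval $|\omega|<1/(2Lw)=2\sqrt{NL}$, therefore,

$$
\mathcal F\Theta(\omega)=\sum_{j\in\mathcal J}\frac{w\gamma_j}{1-jw\omega}-\sum_{m\ge0}\frac{(i\omega)^mb^{m+1}}{(m+1)!}.
$$

Expand each fraction as a geometric series. By (B.1), all terms of degree less than $2L$ cancel. Since $|jw\omega|\le1/2$ and $|b\omega|\le1/2$, the remaining terms sum to $O(4^{-L})$.

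Multiplication by $p$ convolves this transform with a bounded function supported in $[-1,1]^K$. Thus $|\mathcal F\mu|\le C4^{-L}$ on $\{|\omega|\le\sqrt{NL}\}$, and Lemma B.1 applies. The two boundaries are a distance $b$ apart. This completes the proof of Theorem 4.2 and of the lower bound in Corollary 4.1. ∎

## Appendix C. Proofs for Section 5

*Proof of Theorem 5.1.* On the event of Lemma A.1 the truth is accepted, which gives the inclusions. A point misclassified by $\widehat R^+$ or $\widehat R^-$ is misclassified by some accepted candidate. Proposition A.1 applies to all accepted candidates at once. ∎

*Proof of Theorem 5.2.* Lemma A.1 holds for the enlarged family, and Lemma A.2 gives $|\widehat\delta|\asymp|\delta_0|$. Write $\xi(s,r)$ for the rate. The true pair has an accepted candidate, so the selected pair satisfies $\xi(\hat s,\hat r)\lesssim\xi(s,r)$.

After enlarging $M'$, the truth and the selected candidate both lie in the class with smoothness $(s\wedge\hat s,r\wedge\hat r)\in\mathcal S$. Apply Proposition A.1 to that class. Each term of (1.3) involves only one smoothness index, so

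$$
\xi(s\wedge\hat s,r\wedge\hat r)\le\xi(s,r)+\xi(\hat s,\hat r)\lesssim\xi(s,r).\qquad∎
$$

*Proof of Theorem 5.3.* By Assumption 3, we may treat the halves as independent. Condition on one half, on the event of Lemma A.1, and consider the periods in the other. The argument for (A.9), applied entrywise with $h$ a small negative power of $T$, gives $|\widehat Q-Q_0|\le T^{-c}$ on $\{|f|\le\frac34\log T\}$. The moment condition gives $\max_t|\eta_{1t}|\le T^{-c}$ with probability tending to one.

Consider a kept period. For a large constant $C$, the function $\widehat F$ has constant sign, and $p_0\ge c/\log T$, on the ball of radius $(\log T)^{-C}$ about $f_t$. This ball contains $X_{1t}$.

If the period were misclassified, the regularity of $F_0$ would provide a cylinder $A$ of diameter $c(\log T)^{-C}$ inside the ball and inside $R_0\setminus R_1$ or $R_1\setminus R_0$. The derivation of (A.6) would then give $|A|/\log T\lesssim\lambda+\nu\lesssim T^{-c}$, a contradiction. So every kept period is classified correctly.

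The conditional probability of dropping a period tends to zero. Indeed, $X_{1t}$ is tight and has a bounded density. On any fixed ball, the set $\{|\widehat F|<1/\log T\}$ has volume $o(1)$, and the set where the density of $f_t$ is below $2/\log T$ has probability $o(1)$.

Let $\mathbf z_t=(x_t',x_t'1\{f_t\in R_0\})'$. The variables $\mathbf z_t\varepsilon_t1\{t\text{ dropped}\}$ have conditional mean zero by Assumptions 1(iv) and 2(ii). Hölder's inequality and $\rho$-mixing give

$$
T^{-1/2}\sum_{t\text{ dropped}}\mathbf z_t\varepsilon_t=o_P(1),\qquad T^{-1}\sum_{t\text{ dropped}}\mathbf z_t\mathbf z_t'=o_P(1).
$$

The same holds for the other half and for the removed middle periods. Each regime contains a ball of fixed radius on which $Q_0\succeq cI$, so $\mathbb E\mathbf z_t\mathbf z_t'\succeq cI$. The result follows from the least-squares formula. ∎
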